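# Linear Prediction and Greedy Observation Selection Are Near-Optimal in Zero-Field Ising Ferromagnets on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variables to observe in a discrete graphical model are often chosen by a Gaussian criterion, because the Bayesian risk is hard to optimize. We prove that in zero-field ferromagnetic Ising models this costs at most a logarithmic factor in explained variance, on every graph and at every temperature. For any target and any $k$ observed variables, the Bayes estimator explains at most $110(1+\log k)$ times as much variance as the best linear estimator. Comparisons of this strength were known for trees. It follows that a greedy rule using only the covariance matrix is an $O(\log k)$-approximation for the Bayes-optimal reduction in risk, with no increase in budget. The proof combines a percolation lower bound on the Bayesian risk with an approximate Rayleigh monotonicity principle for linear prediction.

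## 1 INTRODUCTION

Let $V=[n]$, and let the labels $\theta\in\{-1,+1\}^V$ follow the zero-field ferromagnetic Ising model

$$p(\theta)\propto\exp\Big(\sum_{i<j}J_{ij}\theta_i\theta_j\Big),\qquad 0\le J_{ij}<\infty. \tag{1}$$

We may reveal the labels on a set $C$ of at most $k$ vertices, and we want to minimize the Bayesian risk $R_*(C)=\sum_i\mathbb E\,\mathrm{var}(\theta_i\mid\theta_C)$.

Wang, Fisher and Liu (2016) proposed replacing $R_*(C)$ by a criterion $\mathrm{tr}(Q[\neg C]^{-1})$, where $Q[\neg C]$ is the submatrix of a fixed matrix $Q$ on the unobserved vertices. In their Ising experiments, greedy minimization of such a criterion did about as well as greedy minimization of the risk. Their approximation guarantee, however, concerns only the surrogate. Can a criterion of this form give a guarantee for the true risk?

The question is really about the power of nonlinear prediction. Write $\Sigma=\mathbb E[\theta\theta^\top]$. For a target vertex $o$, the variances explained by the Bayes estimator and by the best linear estimator are

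$$B_o(C)=\mathrm{var}\big(\mathbb E[\theta_o\mid\theta_C]\big),\qquad L_o(C)=\Sigma_{oC}\,\Sigma[C]^{-1}\,\Sigma_{Co}.$$

With $Q=\Sigma^{-1}$ we have

$$R_*(C)=n-\sum_o B_o(C),\qquad \mathrm{tr}(Q[\neg C]^{-1})=n-\sum_o L_o(C).$$

For Gaussian variables, $B_o=L_o$. For binary variables the posterior mean depends on correlations of all orders, and $B_o/L_o$ can be exponential in $k$, even in attractive pairwise models with external fields (Section 7).

**Contribution** We show that every model of the form (1) satisfies, for all $o$ and all nonempty $C$,

$$L_o(C)\le B_o(C)\le 110\,(1+\log|C|)\,L_o(C). \tag{2}$$

There is no assumption on degrees, coupling strengths or decay of correlations, so critical and low-temperature models are included. As a consequence, the greedy iteration of Wang et al., run with $Q=\Sigma^{-1}$ in place of their score matrix, achieves an $\Omega(1/\log k)$ fraction of the optimal reduction in Bayesian risk. This needs neither submodularity nor a sign condition on $Q$. We do not know whether the logarithm is necessary.

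**Related Work** On trees, the near-optimality of linear estimators is the central fact of Ising reconstruction theory (Bleher et al., 1995; Evans et al., 2000; Pemantle & Peres, 2010). Its percolation counterpart is the capacity theorem of Lyons (1992). Those arguments use the tree structure, and Theorem 4 extends both comparisons to all graphs, up to a logarithm. The information-percolation bounds of Polyanskiy & Wu (2020) and Abbe & Boix-Adserà (2020) allow cycles, but concern independent labels observed through noisy channels.

For general ferromagnets, Ding et al. (2023) bound the influence of each observed spin by its correlation with the target. Summing squared influences leads to $\sum_{j\in C}\Sigma_{oj}^2$. This ignores redundancy among the observations and can exceed $L_o(C)$ by a factor approaching $|C|$. For observation selection, see Krause & Guestrin (2009) on hardness and Mahalanabis & Štefankovič (2012) on the Gaussian case.

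**Outline** Section 2 collects standard facts. Section 3 proves the Bayesian lower bound, Section 4 the monotonicity principle, and Section 5 the main theorem. Section 6 gives applications, Section 7 shows the limits of the result, and Section 8 concludes.

## 2 BACKGROUND

For $W\subseteq V$, the *model on $W$* keeps only the couplings inside $W$. Its partition function is
$$Z_W=2^{-|W|}\sum_{\theta_W}\exp\Big(\sum_{i<j\in W}J_{ij}\theta_i\theta_j\Big).$$
Its covariance matrix is $\Sigma^W$, extended by zeros to $V\times V$. We omit $W$ when $W=V$. Inequalities between matrices are entrywise, and logarithms are natural.

### 2.1 NONNEGATIVE LINEAR PREDICTION

Fix a target $o$ and put $\rho^W_j=\Sigma^W_{oj}$. The variance explained by the best linear estimator with nonnegative coefficients is

$$\kappa^W_o(C)=\max\big\{2a^\top\rho^W-a^\top\Sigma^Wa:\ a\ge0,\ \mathrm{supp}(a)\subseteq C\cap W\big\}.$$

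We call it the *capacity* of $C$. Clearly $\kappa_o(C)\le L_o(C)\le B_o(C)$. Rescaling a nonzero feasible $a$ shows that $\kappa_o(C)\ge(a^\top\rho)^2/a^\top\Sigma a$. The maximizer $a$ satisfies the first-order conditions

$$(\Sigma^Wa)_j\ge\rho^W_j\ \text{ on } C\cap W,\qquad (\Sigma^Wa)_j=\rho^W_j\ \text{ on }\mathrm{supp}(a). \tag{3}$$

In particular $a^\top\rho^W=a^\top\Sigma^Wa=\kappa_o^W(C)$. Since $\Sigma^W\ge0$ by (F1) below, we also have $\rho^W_j\ge a_j>0$ on $\mathrm{supp}(a)$.

### 2.2 CORRELATION INEQUALITIES AND GRAPHICAL REPRESENTATIONS

We use four classical facts about zero-field ferromagnets.

**(F1) Griffiths' inequalities** (Kelly & Sherman, 1968). Each $\Sigma_{xy}$ is nonnegative and is nondecreasing in every coupling. Hence $0\le\Sigma^W\le\Sigma^{W'}$ for $W\subseteq W'$.

**(F2) Lebowitz's inequality** (Lebowitz, 1974). We have $\partial\Sigma_{xy}/\partial J_{ij}\le\Sigma_{xi}\Sigma_{jy}+\Sigma_{xj}\Sigma_{iy}$.

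**(F3) Random clusters** (Grimmett, 2006). The random-cluster measure $\phi$ weights a set $\omega$ of open edges by $2^{\#\text{components}}\prod_{e\in\omega}(e^{2J_e}-1)$. It satisfies $\Sigma_{xy}=\phi(x\leftrightarrow y)$. For any edge set $F$, it stochastically dominates the product of two measures: the random-cluster measure of the graph without $F$, and the measure that opens each $e\in F$ independently with probability $\tanh J_e$.

**(F4) Random currents** (Griffiths et al., 1970; Aizenman, 1982). A current $\mathbf m$ on $W$ assigns a nonnegative integer to each edge inside $W$, and has weight $\prod_eJ_e^{\mathbf m_e}/\mathbf m_e!$. Its sources are its vertices of odd degree. Write $xy$ for $\{x\}\triangle\{y\}$. The currents with sources $xy$ have total weight $Z_W\Sigma^W_{xy}$. By the switching lemma, $Z_W^2\Sigma^W_{xj}\Sigma^W_{jy}$ is the total weight of the pairs $(\mathbf m_1,\mathbf m_2)$ with sources $(xy,\emptyset)$ in which $y$ and $j$ are connected by edges with $\mathbf m_1+\mathbf m_2>0$.

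The *double random current* $\mathbf P_W$ is the law of two independent sourceless currents on $W$, each drawn in proportion to its weight. Let $\mathcal K(x)$ be the vertex set of the cluster of $x$ in their sum. Then

$$\mathbf P_W(x\leftrightarrow j)=(\Sigma^W_{xj})^2,\qquad \mathbf P_W(\mathcal K(x)=S)=u_S\Big(\frac{Z_{W\setminus S}}{Z_W}\Big)^2\quad(x\in S\subseteq W). \tag{4}$$

Here $u_S\ge0$ is the total weight of the pairs of sourceless currents on $S$ whose sum connects $S$. The first formula is (F4) with $y=x$. The second holds because the weights factorize over $S$ and $W\setminus S$. For the same reason, given $\mathcal K(x)=S$, the currents outside $S$ have law $\mathbf P_{W\setminus S}$.

Apply this factorization to the pairs with sources $(xy,\emptyset)$ in which the cluster of $j$ misses $y$, and hence also $x$. Together with (F4), it gives the standard identity

$$\mathbf E_W\big[\Sigma^{W\setminus\mathcal K(j)}_{xy}\big]=\Sigma^W_{xy}-\Sigma^W_{xj}\Sigma^W_{jy}\qquad(j\in W). \tag{5}$$

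Thus deleting the cluster of $j$ acts, on average, like linear regression on $\theta_j$.

## 3 A PERCOLATION BOUND ON THE BAYESIAN RISK

Let $P_o(C)=\mathbf P_V(\mathcal K(o)\cap C\ne\emptyset)$.

**Proposition 1.** *For all $o$ and $C$, we have $\mathbb E\,\mathrm{var}(\theta_o\mid\theta_C)\ge1-P_o(C)$. Equivalently, $B_o(C)\le P_o(C)$.*

*Proof.* The case $o\in C$ is trivial, so let $o\in H=V\setminus C$. For $h\in\mathbb R^H$ and $W\subseteq H$, let $Z_W(h)$ be the partition function on $W$ with the added field term $\sum_{i\in W}h_i\theta_i$. We claim that in the model on $H$ with field $h$,

$$\mathrm{var}_h(\theta_o)=\sum_{o\in S\subseteq H}u_S\Big(\frac{Z_{H\setminus S}(h)}{Z_H(h)}\Big)^2. \tag{6}$$

For $h\ge0$, add a vertex $g$ joined to each $i$ with coupling $h_i$. The zero-field partition function on $W\cup\{g\}$ is $Z_W(h)$. The correlation of $\theta_o$ and $\theta_g$ in the model on $H\cup\{g\}$ is $\mathbb E_h\theta_o$. By (4), both sides of (6) equal $\mathbf P_{H\cup\{g\}}(o\not\leftrightarrow g)$. Both sides are real analytic on $\mathbb R^H$, so (6) holds for all $h$.

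Conditioning on $\theta_C$ produces the field $h_i=\sum_{j\in C}J_{ij}\theta_j$, and

$$p(\theta_C)=2^{-|C|}\exp\Big(\sum_{i<j\in C}J_{ij}\theta_i\theta_j\Big)\frac{Z_H(h)}{Z_V}.$$

Summing over $\theta_C$ gives $\mathbb E[Z_{H\setminus S}(h)/Z_H(h)]=Z_{V\setminus S}/Z_V$. Jensen's inequality, applied to each term of (6), now yields

$$\mathbb E\,\mathrm{var}(\theta_o\mid\theta_C)\ge\sum_{o\in S\subseteq H}u_S\Big(\frac{Z_{V\setminus S}}{Z_V}\Big)^2=1-P_o(C).\qquad\square$$

**Remark** Summing over $o$ shows that $R_*(C)$ is at least the expected number of vertices whose cluster misses $C$. It remains to prove that linear estimators nearly attain the gain allowed by this bound.

## 4 MONOTONICITY OF LINEAR PREDICTION

Adding vertices to a ferromagnet increases the correlations between the target and the observations. It also increases the correlations among the observations, which could mask the signal from every linear estimator. This section shows that such masking is limited to a constant factor.

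We first need a three-point inequality. Gladkov (2024) proved an inequality of this form for independent percolation, and an Ising version with the constant below is used in *Scaling relations for the three-dimensional Ising model* (2026). We include a proof for arbitrary couplings.

**Proposition 2.** *For any vertices $x,y,z$, we have $\phi(x\leftrightarrow y\leftrightarrow z)\le2\sqrt{\Sigma_{xy}\Sigma_{yz}\Sigma_{zx}}$.*

*Proof.* Put $s=\Sigma_{yz}$. It suffices to show, for every $\eta>0$, that

$$\phi(x\leftrightarrow y\leftrightarrow z)\le\eta\,\Sigma_{xy}+\frac s\eta\,\Sigma_{xz}, \tag{7}$$

and then to optimize over $\eta$. The left side is at most $s$, so (7) holds if $\Sigma_{xz}>\eta$.

For the other case, keep the numbers $s$ and $\eta$ fixed and vary the model. We allow $J_e=\infty$, meaning that $e$ is always open and its endpoints are merged. Let $A$ consist of $x$ and the vertices joined to it by paths of infinite couplings. Call a model *admissible* if it has $\Sigma_{xz}\le\eta$ and all couplings between vertices outside $A$ have their original values.

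Every admissible model satisfies

$$\phi(x\leftrightarrow y\leftrightarrow z)\le\Sigma_{yz}\le\Sigma_{xy}\Sigma_{xz}+s.$$

To see the last step, merge $A$ into $x$. By (5), $\Sigma_{yz}-\Sigma_{xy}\Sigma_{xz}$ is an average of correlations in submodels of the original model. Each of these is at most $s$ by (F1). Hence (7) holds for admissible models with $\Sigma_{xz}=\eta$.

We prove (7) for all admissible models by induction on the number of edges with $0<J_e<\infty$. Suppose that no such edge leaves $A$. Then the left side of (7) vanishes unless $y,z\in A$, and in that case $\eta\Sigma_{xy}=\eta\ge\Sigma_{xz}=1$.

Otherwise, pick such an edge $e$ leaving $A$. Let $\phi^0$ and $\phi^\infty$ be the measures with $J_e=0$ and $J_e=\infty$. Conditioning on the state of $e$ shows that, as $J_e$ runs through $[0,\infty]$, the measure $\phi$ runs through the segment $(1-q)\phi^0+q\phi^\infty$, $q\in[0,1]$. Both sides of (7) are affine in $q$, and $\Sigma_{xz}$ is nondecreasing. The admissible values of $q$ therefore form an interval $[0,q^*]$.

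At $q=0$, (7) holds by induction. At $q^*$, either $q^*=1$ and induction applies again, or $\Sigma_{xz}=\eta$. So (7) holds on the whole interval. $\square$

**Proposition 3** (approximate Rayleigh monotonicity). *For all $o\in W\subseteq V$ and all $C\subseteq V$,*
$$\kappa^W_o(C)\le110\,\kappa_o(C).$$

*Proof.* Write $\Sigma'=\Sigma^W$, $\rho'=\rho^W$ and $\kappa'=\kappa_o^W(C)$, and assume $\kappa'>0$. Let $a$ attain $\kappa'$ and let $I=\mathrm{supp}(a)$. On $I$ we have $\rho_j\ge\rho'_j>0$. Define

$$d_j=\frac{a_j}{\rho_j},\qquad b_j=d_j\rho'_j\quad(j\in I),\qquad U=\max_{i\in I}\frac{(\Sigma b)_i}{\rho_i},$$

with $b=0$ outside $I$. Let $\ell\in I$ attain the maximum. By (3) and the definition of $U$,

$$\sum_{j\in I}\Sigma'_{ij}d_j\rho_j=\rho'_i,\qquad\sum_{j\in I}\Sigma_{ij}d_j\rho'_j\le U\rho_i\qquad(i\in I). \tag{8}$$

The second relation is an equality at $i=\ell$.

The coefficients $b$ satisfy $b^\top\rho=\kappa'$ and $b^\top\Sigma b\le U\kappa'$. Hence $\kappa_o(C)\ge\kappa'/U$, and it is enough to show that $U\le110$.

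Build a ferromagnet with two layers. The first layer is the model on $V$, with spins $\theta$. The second is the model on $W$, with spins $\theta'$. For each $j\in I$, add a *rung* of strength $td_j$ between $j$ and its copy $j'$. Write $\langle\cdot\rangle_t$ for expectation in this model, and take

$$t=\delta/\sqrt U,\qquad\delta=1/5.$$

*Step 1: $\langle\theta'_o\theta_\ell\rangle_t\le\langle\theta_o\theta_\ell\rangle_t$.* We use the change of variables $\tau_i=\theta_i\theta'_i$, $i\in W$, of Ginibre (1970). The rung terms depend only on $\tau$. Given $\tau$, the spins $\theta$ have couplings $J_{ij}(1+\tau_i\tau_j)\ge0$ inside $W$ and $J_{ij}$ elsewhere. So the conditional mean of $\theta_o\theta_\ell$ is nonnegative by (F1). It follows that $\langle(1-\tau_o)\theta_o\theta_\ell\rangle_t\ge0$, which is the claim.

*Step 2: $\langle\theta_o\theta_\ell\rangle_t\le\rho_\ell/(1-\delta)$.* Let $M(r)$ be the covariance matrix of both layers when the rung strengths are $rd_j$. Let $D$ be the symmetric matrix whose only nonzero entries are $D_{jj'}=D_{j'j}=d_j$. By (F2), $dM/dr\le MDM$.

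On the endpoints of the rungs, set $v_j=\rho_j$ and $v_{j'}=\rho'_j/\sqrt U$. Taking maxima over these endpoints, define

$$\alpha(r)=\max_x\frac{M(r)_{xo}}{v_x},\qquad\beta(r)=\max_x\frac{(M(r)Dv)_x}{v_x}.$$

At $r=0$ the layers are independent, so $\alpha(0)=1$, and (8) gives $\beta(0)\le\sqrt U$. All entries are nonnegative, so at each rung endpoint $x$,
$$(MDM)_{xo}\le\alpha\beta v_x,\qquad (MDMDv)_x\le\beta^2v_x.$$
Integrating gives

$$\beta(r)\le\sqrt U+\int_0^r\beta^2,\qquad\alpha(r)\le1+\int_0^r\alpha\beta .$$

The first inequality yields $\beta(r)\le\sqrt U/(1-r\sqrt U)$ for $r\le t$. Grönwall's inequality then yields $\alpha(t)\le1/(1-\delta)$, which proves the claim.

*Step 3: $\langle\theta'_o\theta_\ell\rangle_t\ge(\delta-2\delta^2)\sqrt U\rho_\ell$.* Let $\omega'$ and $\omega$ be independent random-cluster configurations on $W$ and on $V$. Put

$$X=\sum_{j\in I}d_j\,\mathbf 1[o\leftrightarrow j\text{ in }\omega']\,\mathbf 1[j\leftrightarrow\ell\text{ in }\omega].$$

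Open each rung independently with probability $\tanh(td_j)\ge1-e^{-td_j}$. An open rung at any $j$ counted by $X$ connects $o'$ to $\ell$. By (F3),

$$\langle\theta'_o\theta_\ell\rangle_t\ge\mathbb E[1-e^{-tX}]\ge t\,\mathbb EX-\tfrac12t^2\,\mathbb EX^2. \tag{9}$$

The first moment is $\mathbb EX=\sum_jd_j\rho'_j\Sigma_{j\ell}=U\rho_\ell$. For the second moment, apply Proposition 2 in each layer:

$$\mathbb EX^2\le4\sum_{i,j\in I}d_id_j\sqrt{\rho'_i\rho'_j\Sigma'_{ij}\cdot\Sigma_{\ell i}\Sigma_{\ell j}\Sigma_{ij}}.$$

Split the product under the root as
$$\big(\rho_i\Sigma'_{ij}\Sigma_{\ell j}\big)\cdot\Big(\Sigma_{\ell i}\frac{\rho'_i}{\rho_i}\Sigma_{ij}\rho'_j\Big).$$
By (8), the two factors have the sums

$$\sum_{i,j}d_id_j\,\rho_i\Sigma'_{ij}\Sigma_{\ell j}=\sum_jd_j\rho'_j\Sigma_{\ell j}=U\rho_\ell,$$

$$\sum_{i,j}d_id_j\,\Sigma_{\ell i}\frac{\rho'_i}{\rho_i}\Sigma_{ij}\rho'_j\le U\sum_id_i\rho'_i\Sigma_{\ell i}=U^2\rho_\ell .$$

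Cauchy–Schwarz gives $\mathbb EX^2\le4U^{3/2}\rho_\ell$. Substituting both moments into (9) proves the claim.

Together, the three steps give
$$\sqrt U\le\frac1{\delta(1-2\delta)(1-\delta)}=\frac{125}{12},$$
so $U<110$. $\square$

## 5 COMPARING BAYES AND LINEAR PREDICTION

For nonempty $C$, let $\lambda_C$ be the largest eigenvalue of $\Sigma[C]$. Note that $1\le\lambda_C\le|C|$.

**Theorem 4.** *In every model of the form (1), for every vertex $o$ and every nonempty $C\subseteq V$,*

$$\kappa_o(C)\le L_o(C)\le B_o(C)\le P_o(C)\le110\,(1+\log\lambda_C)\,\kappa_o(C).$$

*In particular, (2) holds.*

*Proof.* By Proposition 1, only the last inequality remains. For $W\subseteq V$, define

$$\pi(W)=\mathbf P_W(\mathcal K(o)\cap C\ne\emptyset),\qquad s(W)=\sum_{i\in C}(\rho^W_i)^2,$$

with both equal to zero if $o\notin W$. By (4) and the union bound, $\pi(W)\le s(W)$. Using the restriction of $\rho$ to $C$ as a coefficient vector gives

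$$s(V)\le\lambda_C\,\kappa_o(C). \tag{10}$$

This settles the case $\kappa_o(C)=0$. Otherwise, let $\Lambda=110\,\kappa_o(C)$, and define

$$f(x)=\begin{cases}x,&0\le x\le \Lambda,\\ \Lambda\,(1+\log(x/\Lambda)),&x>\Lambda.\end{cases}$$

This function is increasing and concave. We prove by induction on $|W|$ that

$$\pi(W)\le f(s(W)). \tag{11}$$

The theorem follows from (10) and (11) with $W=V$.

If $s(W)\le \Lambda$, then (11) is the union bound. So suppose that $s(W)>\Lambda$. For $j\in C\cap W$, let $W_j=W\setminus\mathcal K(j)$, with the cluster drawn under $\mathbf P_W$. Conditioning on this cluster gives

$$\pi(W)=(\rho^W_j)^2+\mathbf E_W\,\pi(W_j). \tag{12}$$

Let $\Delta_j=s(W)-\mathbf E_W\,s(W_j)$. By (F1), $(\rho_i^{W_j})^2\le\rho^W_i\rho_i^{W_j}$. Hence (5) gives

$$\Delta_j\ge\sum_{i\in C}\rho^W_i\big(\rho^W_i-\mathbf E_W\,\rho^{W_j}_i\big)=\rho^W_j\sum_{i\in C}\rho^W_i\Sigma^W_{ij}.$$

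Now let $a$ attain $\kappa^W_o(C)$, and put $d_j=a_j/\rho^W_j$ on its support. Then (3) and Proposition 3 give

$$\sum_jd_j\Delta_j\ge\sum_{i\in C}\rho^W_i(\Sigma^Wa)_i\ge s(W),\qquad\sum_jd_j(\rho^W_j)^2=\kappa^W_o(C)\le \Lambda.$$

Therefore some $j\in\mathrm{supp}(a)$ satisfies $(\rho^W_j)^2\le \Lambda\Delta_j/s(W)$. For this $j$, combine (12), the induction hypothesis and the concavity of $f$:

$$\pi(W)\le(\rho^W_j)^2+f\big(s(W)-\Delta_j\big)\le(\rho^W_j)^2+f(s(W))-\frac{\Lambda\Delta_j}{s(W)}\le f(s(W)).$$

This proves (11). $\square$

**Remark** The theorem also determines the mutual information $I(\theta_o;\theta_C)$ up to the same logarithm. A sign with mean $m$ has entropy $\log2-\sum_{r\ge1}m^{2r}/(2r(2r-1))$, so
$$\tfrac12B_o(C)\le I(\theta_o;\theta_C)\le(\log2)\,B_o(C).$$

## 6 APPLICATIONS

### 6.1 LABEL SELECTION ON GRAPHS

We allow target weights $c_i\ge0$ and a set $\mathcal A\subseteq V$ of observable vertices, with $1\le k\le|\mathcal A|$. Put $B(C)=\sum_ic_iB_i(C)$, and define $L(C)$ and $\kappa(C)$ in the same way. With unit weights, $B(C)=R_*(\emptyset)-R_*(C)$. If also $\mathcal A=V$, Algorithm 1 is the iteration of Wang et al. (2016) with $Q=\Sigma^{-1}$.

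> **Algorithm 1** Greedy selection from the covariance matrix
>
> 1. Set $C\leftarrow\emptyset$ and $\sigma\leftarrow\Sigma$.
> 2. Repeat $k$ times:
>    - Choose $j\in\mathcal A\setminus C$ maximizing $\sum_ic_i\sigma_{ij}^2/\sigma_{jj}$.
>    - Set $C\leftarrow C\cup\{j\}$ and $\sigma\leftarrow\sigma-\sigma_{\cdot j}\sigma_{j\cdot}/\sigma_{jj}$.
> 3. Output $\hat C=C$.

**Theorem 5.** *In every model of the form (1), Algorithm 1 satisfies*

$$B(\hat C)\ge L(\hat C)\ge\frac{1-1/e}{220\,(1+\log k)}\ \max_{C\subseteq\mathcal A,\ |C|\le k}B(C).$$

*Proof.* We use the gap-reduction argument of Nemhauser et al. (1978), with the nonnegativity of the coefficients taking the place of submodularity. Let $C^*$ be an optimal set of size $k$, and let $C$ be the current set. Let $\hat\theta_i$ be the linear projection of $\theta_i$ on $\theta_C$. Then $\sigma_{ij}=\mathbb E[(\theta_i-\hat\theta_i)\theta_j]$, which vanishes for $j\in C$.

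Adding $j\notin C$ increases $L$ by $\sum_ic_i\sigma_{ij}^2/\sigma_{jj}$, and $0<\sigma_{jj}\le1$. So the greedy step gains at least

$$\frac1k\sum_ic_i\sum_{j\in C^*}\sigma_{ij}^2. \tag{13}$$

Fix $i$, and let $a$ attain $\kappa_i=\kappa_i(C^*)$. Both $a$ and $\Sigma$ are nonnegative, and $\Sigma$ has unit diagonal, so $\|a\|_2^2\le a^\top\Sigma a=\kappa_i$. By Cauchy–Schwarz,

$$\kappa_i=\mathbb E[\hat\theta_i\,a^\top\theta]+\sum_{j\in C^*}a_j\sigma_{ij}\le\sqrt{\kappa_i}\,\Big(\sqrt{L_i(C)}+\Big(\sum_{j\in C^*}\sigma_{ij}^2\Big)^{1/2}\Big).$$

Hence $\sum_{j\in C^*}\sigma_{ij}^2\ge\kappa_i/2-L_i(C)$. By (13), each step gains at least $(\kappa(C^*)/2-L(C))/k$. After $k$ steps,
$$L(\hat C)\ge(1-1/e)\,\kappa(C^*)/2.$$
Applying Theorem 4 to each target completes the proof. $\square$

**Remark (estimated covariance)** An estimate of $\Sigma$ suffices. Take unit weights and $\mathcal A=V$, so that $\kappa(C^*)\ge k$. Let $\hat\Sigma$ be an empirical second-moment matrix with entrywise error at most $1/(100n)$. One can be found in randomized polynomial time with the sampler of Randall & Wilson (1999), which builds on Jerrum & Sinclair (1993). Define the ridge objective

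$$\Phi(C)=\sum_i\max_{a\in\mathbb R^C}\big(2a^\top\Sigma_{Ci}-a^\top\Sigma[C]a-\|a\|_2^2\big),$$

and define $\hat\Phi$ in the same way from $\hat\Sigma$. Using half of each capacity maximizer shows that $\kappa/2\le\Phi\le L$. The ridge maximizers have $\|a\|_2\le1$, so $|\Phi-\hat\Phi|\le0.03k$ on sets of size $k$.

Greedy maximization of $\hat\Phi$ is Algorithm 1 started from $\hat\Sigma$, with both denominators replaced by $1+\sigma_{jj}\le2$. At any step, adding all of $C^*$ would gain at most $\sum_i\sum_{j\in C^*\setminus C}\sigma_{ij}^2$. So each step closes at least a $1/(2k)$ fraction of the gap to $\hat\Phi(C^*)$. It follows that

$$L(\hat C)\ge(1-e^{-1/2})\big(\kappa(C^*)/2-0.03k\big)-0.03k\ge0.15\,\kappa(C^*).$$

This gives a randomized polynomial-time $O(\log k)$-approximation whose input is just the couplings.

### 6.2 RECONSTRUCTION BEYOND TREES

Consider the free-boundary state on an infinite, locally finite graph. For finite $C$, the quantities $B_o(C)$, $\kappa_o(C)$ and $\lambda_C$ are limits of their finite-volume versions. The comparison between them in Theorem 4 therefore still holds.

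Let $C_R$ be the sphere of radius $R$ about $o$. On any graph of bounded degree, $B_o(C_R)$ and $\kappa_o(C_R)$ differ by a factor $O(R)$. So the two-point function determines the exponential decay rate of the Bayes information, as it does on trees. On $\mathbb Z^d$ the factor is $O(\log R)$, so it also determines power-law exponents.

For instance, suppose that $\Sigma_{xy}\asymp(1+|x-y|)^{-\gamma}$ on $\mathbb Z^d$, with $0\le\gamma<d-1$. Every probability vector $a$ on $C_R$ has $a^\top\rho\asymp R^{-\gamma}$ and $a^\top\Sigma a\gtrsim R^{-\gamma}$. The uniform vector attains the latter order. Hence $\kappa_o(C_R)\asymp R^{-\gamma}$, and

$$R^{-\gamma}\lesssim B_o(C_R)\lesssim R^{-\gamma}\log R.$$

The sum of squared correlations is of order $R^{d-1-2\gamma}$, which is too large by a power of $R$.

## 7 LIMITS OF THE COMPARISON

**Arbitrary fields cannot be allowed.** Put $x_i=(1+\theta_i)/2$ and $|C|=k$, and consider

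$$p\propto\exp\Big(x_o\Big[\beta\sum_{j\in C}(x_j-1)-\gamma\Big]\Big),\qquad\beta>0.$$

This is a ferromagnet with external fields. Let $\beta\to\infty$ and then $\gamma\to\infty$. The law of $x_C$ becomes uniform, and $e^\gamma\,\mathbb E[x_o\mid x_C]\to\prod_{j\in C}x_j$. This product has variance $2^{-k}(1-2^{-k})$, and its linear part has variance $k4^{-k}$. So the ratio of Bayes to linear explained variance tends to $(2^k-1)/k$.

**Residual errors are not comparable.** Take a zero-field star with center $o$, with $k$ observed leaves and a fixed edge correlation $r\in(0,1)$. Majority vote makes $1-B_o(C)$ exponentially small in $k$, whereas
$$1-L_o(C)=\frac{1-r^2}{1+(k-1)r^2}.$$
Our guarantees, like the usual greedy ones, therefore concern the reduction in risk.

**The logarithm may be removable.** On a tree, the double random current is independent percolation with edge probabilities $\tanh^2J_e$, and the theorem of Lyons (1992) gives $P_o(C)\le2\kappa_o(C)$. Theorem 4 gives a constant on any graph when $\lambda_C$ is bounded. We have neither a proof of a universal constant nor an example with an unbounded ratio.

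## 8 CONCLUSION

In every zero-field Ising ferromagnet, pairwise correlations determine how much $k$ observations reveal about any label, up to a factor $O(\log k)$. A linear estimator recovers that much information, up to the same factor. As a result, a criterion of the form $\mathrm{tr}(Q[\neg C]^{-1})$ carries a guarantee for the true Bayesian objective, without any restriction on the graph or the temperature.
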